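\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\poly}{poly}

\title{Sparse M\"obius Transforms in Polylogarithmically Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
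We study how many rounds of evaluation queries are needed to learn an $s$-sparse polynomial $f:\{0,1\}^n\to\R$ of degree $d$ whose coefficients do not cancel. Erginbas, Kang, Polito and Ramchandran gave a fully sequential algorithm with $O(sd\log(en/d))$ queries, and an algorithm with $O(d^2\log n)$ rounds and $O(sd^2\log n)$ queries. We keep the smaller query bound and remove almost all of the adaptivity. The \emph{Batched Adaptive Sparse M\"obius Transform} (BASMT) returns $f$ after $O(sd\log(en/d))$ queries on every execution, and its expected number of rounds is $O(\log^2 s\cdot\log\log n)$, whatever the degree. For positive coefficients, the deterministic \emph{Gram Sparse M\"obius Transform} (GSMT) needs only $\log\log s+O(1)$ rounds and $\poly(s,d,\log n)$ queries. We prove a matching lower bound: for positive coefficients and polynomially related $s,d,n$, the $r$-round query complexity is $s^{\Theta((\log s)^{1/r})}$. Finally, $\Omega(sd)$ queries are necessary when $s\le d/2$, so the query bound of BASMT is optimal if also $n=O(d)$.
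\end{abstract}

\section{Introduction}

Recovering a sparse polynomial from its values is a basic task in exact learning. Over $\{0,1\}^n$ each monomial is an $\mathsf{AND}$ of variables, and the map from values to coefficients is the M\"obius transform. The same task arises when a hidden hypergraph must be reconstructed by counting the edges inside chosen vertex sets. \citet{erginbas} showed that $O(sd\log(en/d))$ queries suffice for $s$ monomials of degree at most $d$, provided that no set of coefficients sums to zero.

\paragraph{The cost of adaptivity.}
Their algorithm, FASMT, waits for each answer before it chooses the next query. When queries are experiments that can run side by side, the number of \emph{rounds} determines the elapsed time. Their second algorithm, PASMT, has $O(d^2\log n)$ rounds, but pays a further factor of $d$ in queries. They ask whether fewer rounds are possible, even with a polynomial number of queries. A natural attempt is to solve two halves of the variables in parallel and then test all pairs of partial monomials. This takes $O(\log n)$ rounds, but its cost is quadratic in $s$.

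The obstacle to a cost linear in $s$ is interference. These algorithms sort the monomials into \emph{bins}, and a query aimed at one bin also sees every bin below it in the subset order. FASMT therefore finishes the lower bins first, and PASMT applies each test to all bins.

\paragraph{Inference from empty bins.}
We remove most of the interference by calculation. Suppose that we know how a bin splits on every proper subset of a set $J$ of variables. If even one of these splits has an empty part, then the split on $J$ is already determined. A query is needed only when the bin \emph{shatters} all proper subsets of $J$. We show that, when the variables are added in random batches of slowly growing size, this is rare enough to add only an arbitrarily small fraction to the query bound.

\subsection{Main Contributions}

\begin{enumerate}
\item \textbf{The FASMT query bound in polylogarithmically many rounds.} Under the same assumption as FASMT, BASMT is always correct, always runs in polynomial time, and always makes $O(sd\log(en/d))$ queries. It uses $O(\log^2s\cdot\log\log n)$ rounds in expectation (Theorem~\ref{thm:main}). For $s=\poly(n)$ and $d=n^{\Omega(1)}$, this is exponentially fewer than each earlier algorithm in Table~\ref{tab:compare}.
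\item \textbf{Doubly logarithmic rounds.} For positive coefficients, GSMT is deterministic and uses $\log\log s+O(1)$ rounds and $\poly(s,d,\log n)$ queries (Theorem~\ref{thm:gsmt}).
\item \textbf{A tight tradeoff between rounds and queries.} For positive coefficients and polynomially related parameters, $r$ rounds require and allow $s^{\Theta((\log s)^{1/r})}$ queries (Theorem~\ref{thm:rounds} and Corollary~\ref{cor:tradeoff}). In particular, no constant number of rounds suffices for polynomially many queries.
\item \textbf{Optimality of the query bound for high degree.} For $2\le s\le d/2$, every algorithm needs $sd/9$ queries (Theorem~\ref{thm:queries}). When $n=O(d)$, this closes the $\log s$ gap left by \citet{erginbas}.
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Algorithm & Queries & Rounds\\
\midrule
\citet{wendler} & $O(sn)$ & $O(n)$\\
FASMT \citep{erginbas} & $O(sd\log(en/d))$ & $O(sd\log(en/d))$\\
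Hybrid \citep{erginbas} & $O(sd\log n)$ & $O(sd+d\log n)$\\
PASMT \citep{erginbas} & $O(sd^2\log n)$ & $O(d^2\log n)$\\
\midrule
BASMT & $O(sd\log(en/d))$ & $O(\log^2s\cdot\log\log n)$ expected\\
GSMT (positive coefficients) & $\poly(s,d,\log n)$ & $\log\log s+O(1)$\\
\bottomrule
\end{tabular}
\caption{Exact learning with an arbitrary support.}
\label{tab:compare}
\end{table}

\subsection{Related Works}

\paragraph{Sparse polynomials in the additive model.}
For positive coefficients, $O(sn)$ queries suffice by \citet{nakamura}; see also \citet{chakrabarty}. \citet{wendler} allow signs when there is no cancellation. They add one variable per round and solve a triangular system, and BASMT builds on that scheme. Without adaptivity, $n^{O(\log s)}$ queries suffice \citep{roth,nakamura}. Far fewer suffice for constant degree \citep{bshouty} or for a random support \citep{kang}. The closest work is \citet{erginbas}. We take from it, and from \citet{kang}, the use of group tests as variables. Our two phases follow its hybrid algorithm, which is modelled on two-stage group testing \citep{debonis}. What is new is how each phase is carried out in few rounds.

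\paragraph{Related techniques and oracles.}
Searching level by level is the Apriori method of \citet{agrawal}, and deducing a count from the counts of smaller sets is the idea behind non-derivable itemsets \citep{calders}. Our analysis of random batches is a higher-dimensional form of the leave-one-out argument of \citet{haussler}. GSMT uses the moment and multiplication matrices of Prony's method \citep{kunis,sauer}, with a degree that grows geometrically from round to round. Round lower bounds through hidden layers go back to \citet{karp}. \citet{balkanski} prove an $\Omega(\log\log n)$ bound of this kind for hypermatchings under the weaker edge-detecting oracle. Our query lower bound embeds the problem of learning a partition from same-class queries \citep{reyzin}.

\section{Preliminaries}

We write $\log$ for the binary logarithm and assume $n\ge4$, $s\ge2$ and $1\le d\le n$. The learner knows $n$, $s$ and $d$. We identify binary vectors with sets, and abbreviate $J\cup\{i\}$ and $J\setminus\{i\}$ to $J+i$ and $J-i$. The \emph{trace} of a set family $\cA$ on $J$ is $\tr_J\cA=\{A\cap J:A\in\cA\}$. The family \emph{shatters} $J$ if $\tr_J\cA$ contains all subsets of $J$. Running times count operations on real numbers, including sampling, at unit cost.

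\subsection{Sparse Polynomials and the Additive Model}

A real function on the subsets of a finite set $\Omega$ has a unique expansion
\[
f(X)=\sum_{K\subseteq X}F(K),\qquad\text{where}\qquad F(K)=\sum_{X\subseteq K}(-1)^{|K\setminus X|}f(X).
\]
Its \emph{terms} are the members of $\cS=\{K:F(K)\ne0\}$. It is \emph{$s$-sparse} if $|\cS|\le s$, and has \emph{degree at most $d$} if every term has size at most $d$. A query returns $f(X)$ for a chosen $X$. A \emph{round} is a set of queries that are all chosen before any of them is answered. We use the assumption of \citet{erginbas}, which holds in particular for positive coefficients.

\begin{assumption}[Subset-sum Independence]\label{ass}
Every non-empty $\cA\subseteq\cS$ has $\sum_{K\in\cA}F(K)\ne0$.
\end{assumption}

The theorem that we strengthen is the following. We write $\log(en/d)$ so that the bound remains meaningful for $d$ close to $n$.

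\begin{theorem}[FASMT; \citealp{erginbas}]\label{thm:fasmt}
Under Assumption~\ref{ass}, a deterministic polynomial-time algorithm learns every $s$-sparse polynomial of degree at most $d$ in $n$ variables with $O(sd\log(en/d))$ sequential queries.
\end{theorem}

\subsection{Bins and Tables}

\begin{definition}[Bins and Tables]
For $B\subseteq U\subseteq\Omega$, the \textbf{bin} of $U$ with label $B$ is $\{K\in\cS:K\cap U=B\}$. Its \textbf{sum} $V_U(B)$ is the sum of the coefficients of its terms. A bin is \textbf{active} if it is non-empty, and $U$ is \textbf{resolved} if the labels and sums of its active bins are known. For fixed $U$ and $J\subseteq\Omega\setminus U$, the \textbf{table} of $(B,J)$ is
\[
M_{B,J}(C)=V_{U\cup J}(B\cup C),\qquad C\subseteq J.
\]
\end{definition}

We refer to a bin by its label. By Assumption~\ref{ass}, a bin is active exactly when its sum is non-zero. Hence $B$ shatters $J$ exactly when $M_{B,J}$ has no zero entry. One query resolves $\emptyset$, and resolving $\Omega$ is the same as learning $f$.

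Let $X_{B,J}=B\cup(\Omega\setminus(U\cup J))$. A term $K$ lies in $X_{B,J}$ if and only if $K\cap U\subseteq B$ and $K\cap J=\emptyset$. Therefore
\begin{equation}\label{eq:query}
f(X_{B,J})=\sum_{\text{active }B'\subseteq B}M_{B',J}(\emptyset).
\end{equation}
So one query gives $M_{B,J}(\emptyset)$ once the same entry is known for all active $B'\subsetneq B$. The next lemma supplies most of these entries for free.

\begin{lemma}[Table Completion]\label{lem:table}
Let $J\neq\emptyset$, and suppose that $M_{B,J-j}$ is known for every $j\in J$. Then any one entry of $M_{B,J}$ determines the others. If $B$ fails to shatter some $J-j$, then $M_{B,J}$ is determined with no further information.
\end{lemma}

\begin{proof}
For $C\subseteq J-j$ we have $M_{B,J}(C)+M_{B,J}(C+j)=M_{B,J-j}(C)$. Each entry thus determines its neighbours in the cube $2^J$, which is connected. If $M_{B,J-j}(C)=0$, no term contributes to this entry, by Assumption~\ref{ass}. Then $M_{B,J}(C)=0$ is a known entry.
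\end{proof}

\emph{Example: Two variables.} If no term in bin $B$ contains $i$, then $M_{B,\{i,j\}}$ is $M_{B,\{j\}}$ padded with zeros. The pair $\{i,j\}$ costs a query only in the bins that are split by both $i$ and $j$.

\subsection{Two Facts about Set Families}

Both facts are standard in nature, and we prove them for completeness. The first is a halving argument, used for example by \citet{wigderson}.

\begin{lemma}[Peeling Order]\label{lem:peel}
Given at most $s$ distinct subsets of a set $Z$, one can find in polynomial time an ordering $C_1,C_2,\dots$ and sets $J_u\subseteq Z$ with $|J_u|\le\log s$ such that $C_v\cap J_u\ne C_u\cap J_u$ whenever $v>u$.
\end{lemma}

\begin{proof}
While at least two sets remain, choose an element on which they disagree and keep the smaller side. After at most $\log s$ choices one set is left. Call it $C_1$, and let $J_1$ consist of the chosen elements. Delete $C_1$ from the original family and repeat.
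\end{proof}

A \emph{subcube} of $\cA$ with \emph{directions} $J$ is a pair $(B,J)$ of disjoint sets such that $B\cup C\in\cA$ for all $C\subseteq J$. For $\rho>0$, let $c_\rho(\cA)$ be the sum of $\rho^{|J|}$ over all subcubes. The next proof is the usual induction for the one-inclusion bound of \citet{haussler}, which counts the subcubes with $|J|=1$.

\begin{lemma}[Subcube Count]\label{lem:cubes}
If $\cA\subseteq2^Z$ shatters no set of more than $\kappa$ elements, where $\kappa\geq 0$ is an integer, then $c_\rho(\cA)\le|\cA|(1+\rho)^\kappa$.
\end{lemma}

\begin{proof}
We use induction on $|Z|$. If $Z=\emptyset$, then $c_\rho(\cA)=|\cA|$. Otherwise fix $z\in Z$, and let $\cA_0=\{A\in\cA:z\notin A\}$ and $\cA_1=\{A-z:z\in A\in\cA\}$. Sorting the subcubes by the role of $z$ gives
\[
c_\rho(\cA)=c_\rho(\cA_0)+c_\rho(\cA_1)+\rho\,c_\rho(\cA_0\cap\cA_1)\le c_\rho(\cA_0\cup\cA_1)+(1+\rho)\,c_\rho(\cA_0\cap\cA_1).
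\]
If the union shatters $J$, then so does $\cA$. If the intersection shatters $J$, then $\cA$ shatters $J+z$. So the induction hypothesis applies to the union with $\kappa$, and to the intersection with $\kappa-1$ (for $\kappa=0$ the intersection is empty). Their sizes add up to $|\cA|$.
\end{proof}

\section{Algorithms}

We first describe BASMT, which keeps the query bound of Theorem~\ref{thm:fasmt}. We then describe GSMT, which spends more queries to reach the optimal number of rounds.

\subsection{Batched Adaptive Sparse M\"obius Transform}

BASMT makes two calls to a routine for the following problem.

\begin{definition}[Extension Problem]
We must learn an $s$-sparse polynomial on $\Omega$ that satisfies Assumption~\ref{ass}. We are given:
\begin{itemize}
\item a resolved set $U_0$, with $N=|\Omega\setminus U_0|\ge1$;
\item for each active bin of $U_0$, a \textbf{list} of at most $D$ variables of $\Omega\setminus U_0$ that contains $K\setminus U_0$ for every term $K$ of the bin;
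\item an integer $1\le\kappa\le\log s$ such that $\cS$ shatters no subset of $\Omega\setminus U_0$ with more than $\kappa$ elements.
\end{itemize}
\end{definition}

The choice $\kappa=\lfloor\log s\rfloor$ is always valid. For $U\supseteq U_0$, each active bin of $U$ inherits, unchanged, the list of the bin of $U_0$ that contains it. Let $\Phi(U)\le sD$ be the total length of the lists of the active bins of $U$.

\paragraph{Looking one variable ahead.}
Call $U$ \emph{ready} if $U$ and all sets $U+i$ are resolved. The routine enlarges a ready set until it equals $\Omega$. Restoring readiness costs queries only for newly created bins, so these costs telescope.

\begin{lemma}[Lookahead]\label{lem:look}
The set $U_0$ can be made ready in one round with $\Phi(U_0)$ queries. If $U\supseteq U_0$ is ready and $U'\supseteq U$ is resolved, then $U'$ can be made ready in one round with at most $\Phi(U')-\Phi(U)$ queries.
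\end{lemma}

\begin{proof}
For each active bin and each remaining variable $i$, we need the sum over the terms of the bin that avoid $i$. If $i$ is not in the list, this is the bin sum. For $U_0$, query $X_{B,\{i\}}$ for all other pairs $(B,i)$, and solve \eqref{eq:query} in order of increasing $|B|$.

For $U'$, call $B'\cap U$ the parent of an active label $B'$. Order the parents by size, and replace each parent by its children, also ordered by size. Every active proper subset of $B'$ now precedes $B'$. Query $X_{B',\{i\}}$ for each listed $i\notin U'$, unless $B'$ is the last child of its parent. This makes at most $\Phi(U')-\Phi(U)$ queries. For each $i$, go through the children in order. A queried child is solved by \eqref{eq:query}. A last child is solved by subtracting its siblings from the value for its parent, which is known because $U$ is ready.
\end{proof}

\paragraph{Adding a batch.}
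Let $U$ be ready and let $W\subseteq\Omega\setminus U$ be a non-empty batch of variables. A pair $(B,J)$ is \emph{critical} if $B$ is an active bin of $U$, $J\subseteq W$, $|J|\ge2$, and $B$ shatters $J-j$ for every $j\in J$.

\begin{lemma}[Batch Refinement]\label{lem:batch}
The set $U\cup W$ can be resolved in at most $\min\{\kappa,|W|-1\}$ rounds with one query per critical pair. At every point, the time spent is polynomial in $|\Omega|$, $s$ and the number of queries made so far.
\end{lemma}

\begin{proof}
\emph{(Sketch.)} Each round handles one value of $|J|$. Lemma~\ref{lem:table} gives the tables of the non-critical pairs. After these are subtracted, \eqref{eq:query} is a triangular system for the critical pairs. The full proof is in Appendix~\ref{app:basmt}.
\end{proof}

\paragraph{Choosing the batches.}
For $0<\eta\le1/4$, define decreasing thresholds
\begin{equation}\label{eq:thresholds}
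p_j=\exp\bigl(1-(1+\eta/\kappa)^j\bigr),\qquad j=0,1,\dots,\ell,
\end{equation}
where $\ell$ is the first index with $p_\ell\le1/N$. Note that $p_0=1$. Give each $i\in\Omega\setminus U$ an independent uniform time $\tau_i\in(0,1]$. The \emph{$\eta$-random batches} are, in order, the singletons $\{i\}$ with $\tau_i\le p_\ell$, followed by the sets $\{i:p_{j+1}<\tau_i\le p_j\}$ for $j=\ell-1,\dots,0$. Empty batches are omitted.

\begin{lemma}[Random Batches]\label{lem:random}
Fix $U\supseteq U_0$ and add the $\eta$-random batches to it one after another. The expected number of batches is $O(\eta^{-1}\kappa\log\log4N)$. The expected number of critical pairs, summed over all batches, is at most $4\eta sD$.
\end{lemma}

\begin{proof}
\emph{(Sketch.)} Consider the batch with times in $(p,p']$. A bin that shatters $J$ becomes a subcube of the trace if the times of $J$ are moved into $(0,p]$. Hence Lemma~\ref{lem:cubes} applies with $\rho=(p'-p)/p$, and the batch has at most $sD(p'-p)((p'/p)^\kappa-1)$ critical pairs in expectation. The thresholds \eqref{eq:thresholds} make these bounds summable. The full proof is in Appendix~\ref{app:basmt}.
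\end{proof}

Algorithm~\ref{alg:extend} turns this expectation into a worst-case query bound. It works in passes, each with a budget for critical pairs. When a budget runs out, it keeps the completed batches and continues with finer ones.

\begin{algorithm2e}[ht]
\DontPrintSemicolon
\KwIn{An instance of the extension problem, and $\varepsilon\in(0,1]$}
\KwOut{All terms and their coefficients}
$U\gets U_0$; make $U$ ready \tcp*{Lemma \ref{lem:look}}
\For{passes $a=0,1,2,\dots$, until $U=\Omega$}{
  $\eta\gets2^{-a}\varepsilon/32$\;
  Split $\Omega\setminus U$ into fresh $\eta$-random batches, or into singletons if $2^a\ge N$\;
  \ForEach{batch $W$, in order}{
    Resolve $U\cup W$ by Lemma~\ref{lem:batch}. If its next round would bring the number of critical pairs queried in this pass above $16\eta sD$, stop and begin the next pass\;
    $U\gets U\cup W$; make $U$ ready \tcp*{Lemma \ref{lem:look}}
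  }
}
\Return{the labels and sums of the active bins of $\Omega$}
\caption{\textsc{Extend}}
\label{alg:extend}
\end{algorithm2e}

\begin{lemma}[Extension]\label{lem:extend}
On every execution, Algorithm~\ref{alg:extend} solves the extension problem with at most $(1+\varepsilon)sD$ queries, in time polynomial in $|\Omega|$, $s$, $D$ and $1/\varepsilon$. Its expected number of rounds is $O(\min\{N,\ \varepsilon^{-1}\kappa^2\log\log4N\})$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:look} and~\ref{lem:batch}, $U$ is ready at the start of every batch, and the output is correct. A singleton batch has no critical pairs, so the algorithm ends no later than the first pass with $2^a\ge N$. The lookahead queries telescope to at most $\Phi(\Omega)\le sD$. The remaining queries number at most $\sum_{a\ge0}2^{-a-1}\varepsilon sD=\varepsilon sD$. The time bound follows.

A batch $W$ takes at most $\min\{\kappa+1,|W|\}$ rounds, including the lookahead. So a pass takes at most $N$ rounds. Condition on everything before pass $a$. The expected number of rounds in this pass is $O(2^a\varepsilon^{-1}\kappa^2\log\log4N)$. This follows from Lemma~\ref{lem:random} if $2^a<N$, and from $N\le2^a$ otherwise. By the same lemma and Markov's inequality, the pass is stopped with probability at most $1/4$. Thus pass $a$ is reached with probability at most $4^{-a}$, and summing over $a$ gives both round bounds.
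\end{proof}

\paragraph{Obtaining short lists.}
Let $L=d\ln(en/d)$ and $m=\lceil24L\rceil$. Draw tests $H_1,\dots,H_m\subseteq[n]$ by putting each variable in each test independently with probability $1/(2d)$. Introduce new variables $Y=\{y_1,\dots,y_m\}$. For $K\subseteq[n]$ and $B\subseteq Y$, let
\[
\sig(K)=\{y_t:H_t\cap K\ne\emptyset\},\qquad \Lambda(B)=[n]\setminus\bigcup_{t:\,y_t\notin B}H_t .
\]
Then $K\subseteq\Lambda(B)$ if and only if $\sig(K)\subseteq B$. For $B\subseteq Y$ and $X\subseteq[n]$, define
\begin{equation}\label{eq:lift}
g(B\cup X)=f(\Lambda(B)\cap X)=\sum_{K:\ \sig(K)\cup K\,\subseteq\,B\cup X}F(K).
\end{equation}
So $g$ has the terms $\sig(K)\cup K$, with the same coefficients as $f$, and a query to $g$ costs one query to $f$.

\begin{algorithm2e}[ht]
\DontPrintSemicolon
\KwIn{An oracle for $f$, and the bounds $s$ and $d$}
\KwOut{All terms of $f$ and their coefficients}
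Draw $H_1,\dots,H_m$ and query $f([n])$\;
\emph{Phase 1:} run \textsc{Extend} on $g_1(B)=g(B\cup[n])$, with $\Omega=Y$, $U_0=\emptyset$, list $Y$, $D=m$, $\kappa=\lfloor\log s\rfloor$, $\varepsilon=1$\;
\lIf{some term $B$ of $g_1$ has $|\Lambda(B)|>2d$}{\Return{the output of FASMT}}
\emph{Phase 2:} run \textsc{Extend} on $g$, with $\Omega=Y\cup[n]$, $U_0=Y$, lists $\Lambda(B)$, $D=2d$, $\kappa=\min\{d,\lfloor\log s\rfloor\}$, $\varepsilon=1$\;
\Return{the terms of $g$ intersected with $[n]$, and their coefficients}
\caption{Batched Adaptive Sparse M\"obius Transform (BASMT)}
\label{alg:basmt}
\end{algorithm2e}

\begin{theorem}[BASMT Correctness and Complexity]\label{thm:main}
Suppose that $f:\{0,1\}^n\to\R$ is $s$-sparse, has degree at most $d$, and satisfies Assumption~\ref{ass}. For every outcome of its random choices, Algorithm~\ref{alg:basmt} returns $f$ using $O(sd\log(en/d))$ queries and $\poly(n,s)$ time. Its expected number of rounds is
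\[
O\Bigl(\min\bigl\{\log^2s\cdot\log\log n,\ \ d\log(en/d)+d^2\log\log n\bigr\}\Bigr).
\]
\end{theorem}

\begin{proof}
\emph{(Sketch.)} Phase 1 resolves $Y$ for $g$. By Lemma~\ref{lem:extend}, the phases cost at most $2sm$ and $4sd$ queries. A long list is so unlikely that FASMT adds $O(1)$ rounds in expectation. The full proof is in Appendix~\ref{app:basmt}.
\end{proof}

\begin{remark}[Comparison with Earlier Algorithms]
The second expression in the minimum shows that the round bound is never worse than that of PASMT, even for constant $d$. With no degree bound, Lemma~\ref{lem:extend} alone gives $(1+\varepsilon)sn+1$ queries and $O(\varepsilon^{-1}\log^2s\cdot\log\log n)$ expected rounds. We do not claim to match the running time of FASMT.
\end{remark}

\subsection{Gram Sparse M\"obius Transform}

In this subsection every term has a positive coefficient.

\paragraph{Queries as inner products.}
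Positivity makes $\langle u,v\rangle=\sum_{K\in\cS}F(K)u(K)v(K)$ an inner product on $\R^{\cS}$. For $I\subseteq[n]$, let $z_I\in\R^\cS$ be the indicator of the terms that avoid $I$. With coordinatewise multiplication,
\begin{equation}\label{eq:gram}
z_Iz_J=z_{I\cup J},\qquad\langle z_I,z_J\rangle=f\bigl([n]\setminus(I\cup J)\bigr).
\end{equation}
A Gram matrix reveals all linear dependencies among its vectors. So we can reduce any family of vectors $z_I$ to a basis, of size at most $s$, without knowing a single term. Let $P_k$ be the span of the $z_I$ with $|I|\le k$.

\begin{lemma}[Low Degree Suffices]\label{lem:span}
If $k\ge\log s$, then $P_k=\R^\cS$.
\end{lemma}

\begin{proof}
Order the terms as in Lemma~\ref{lem:peel}. The indicator of $\{K:K\cap J_u=C_u\cap J_u\}$ is a product of $|J_u|$ factors of the form $z_{\{j\}}$ or $z_\emptyset-z_{\{j\}}$, so it lies in $P_k$. It equals $1$ at $C_u$ and $0$ at every later term. These indicators form a triangular basis.
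\end{proof}

\begin{algorithm2e}[ht]
\DontPrintSemicolon
\KwIn{An oracle for $f$, the bound $s$, and a number of rounds $r\geq1$}
\KwOut{All terms of $f$ and their coefficients}
$b\gets\lceil(\log s)^{1/r}\rceil$; \ $\cG_0\gets\{\emptyset,\{1\},\dots,\{n\}\}$\;
\For{$t=1,\dots,r$}{
  Query $f([n]\setminus I)$ for every union $I$ of at most $2b+1$ members of $\cG_{t-1}$\;
  Among the unions of at most $b$ members of $\cG_{t-1}$, choose a maximal family $\cI_t$ whose vectors $z_I$ are linearly independent\;
  $\cG_t\gets\cG_0\cup\cI_t$\;
}
Compute the matrices of multiplication by $z_{\{1\}},\dots,z_{\{n\}}$ in the basis $\cI_r$\;
\Return{the output of FASMT with degree bound $n$, answering its queries from these matrices}
\caption{Gram Sparse M\"obius Transform (GSMT)}
\label{alg:gsmt}
\end{algorithm2e}

\begin{theorem}[GSMT Correctness and Complexity]\label{thm:gsmt}
Suppose that $f$ is $s$-sparse with positive coefficients, and let $b=\lceil(\log s)^{1/r}\rceil$. Algorithm~\ref{alg:gsmt} learns $f$ in $r$ rounds with at most $r(n+s+1)^{2b+1}$ queries, in time polynomial in this bound. If $f$ has degree at most $d$, one preliminary round of $O(s^2d^2\log n)$ queries replaces $n$ by $sd$ in the query bound. In particular, for $s\geq4$, $\lceil\log\log s\rceil+1$ rounds and $\poly(s,d,\log n)$ queries suffice.
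\end{theorem}

\begin{proof}
By \eqref{eq:gram}, round $t$ supplies the Gram matrix needed to choose $\cI_t$. Since $|\cI_t|\le s$, we have $|\cG_t|\le n+s+1$, which gives the query bound.

The vectors of $\cG_0$ span $P_1$. Suppose that the span of $\cG_{t-1}$ contains $P_{b^{t-1}}$. Every $z_I$ with $|I|\le b^t$ is a product of $b$ vectors from $P_{b^{t-1}}$. Expanding each factor in terms of $\cG_{t-1}$ shows that $z_I$ lies in the span of $\cI_t$. By induction and Lemma~\ref{lem:span}, $\cI_r$ gives a basis of $\R^\cS$.

The last round also supplies $\langle z_{\{i\}}z_I,z_J\rangle$ and $\langle z_\emptyset,z_J\rangle$ for all $i\in[n]$ and $I,J\in\cI_r$. Inverting the Gram matrix of the basis gives the multiplication matrices and the coordinates of $z_\emptyset$. We can now compute $f([n]\setminus I)=\langle z_I,z_\emptyset\rangle$ for any $I$, so FASMT runs without the oracle.

At most $sd$ variables occur in the terms, and a set $H$ contains one of them if and only if $f([n]\setminus H)\ne f([n])$. \citet{porat} construct, in deterministic polynomial time, $O(k^2\log n)$ non-adaptive group tests that identify any set of at most $k$ out of $n$ items. With $k=sd$, one round finds the variables that occur, and we restrict $f$ to them. Finally, $r=\lceil\log\log s\rceil$ gives $b\le2$.
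\end{proof}

\section{Lower Bounds}

Both bounds in this section apply to randomized algorithms that succeed with probability at least $2/3$ on each input. Queries are counted in the worst case. The hard polynomials have positive coefficients, so they satisfy Assumption~\ref{ass}.

The bound on rounds rests on the following observation. With suitable weights, an additive query reveals only whether a set belongs to a hidden downward-closed family.

\begin{lemma}[Encoding a Downward-closed Family]\label{lem:encode}
Let $\emptyset\neq W\subseteq[n]$, let $\Delta\subseteq2^W$ be closed under taking subsets, and let $\gamma=1/(2|W|)$. Define $f_\Delta(X)=\gamma^{|W\setminus X|}$ if $W\setminus X\in\Delta$, and $f_\Delta(X)=0$ otherwise. Then $f_\Delta$ has degree at most $|W|$ and exactly $|\Delta|$ terms, all with positive coefficients.
\end{lemma}

\begin{proof}
The function depends only on the variables in $W$. For $I\subseteq W$, the coefficient of $W\setminus I$ is $\sum_{J\in\Delta,\,J\supseteq I}(-1)^{|J\setminus I|}\gamma^{|J|}$. This sum is empty if $I\notin\Delta$. Otherwise it is at least $\gamma^{|I|}\bigl(2-(1+\gamma)^{|W|}\bigr)\ge\gamma^{|I|}(2-\sqrt e)>0$.
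\end{proof}

\begin{theorem}[Round Lower Bound]\label{thm:rounds}
Let $\mu=\min\{s,d\}$ and $r\ge1$, and suppose that $b=\lfloor(\frac14\log\mu)^{1/r}\rfloor$ is at least $2$. Every $r$-round algorithm that learns $s$-sparse polynomials of degree at most $d$ with positive coefficients makes at least $\frac13\mu^{(b-1)/8}$ queries.
\end{theorem}

\begin{proof}
\emph{(Sketch.)} Take random nested sets $W_0\supset W_1\supset\cdots$, and let $\Delta$ contain the subsets of $W_j$ of size at most $b^j$. A query can reveal something about $W_{t+1}$ only if its zeros form a large subset of $W_t$. This is unlikely until $W_t$ is known, so each round uncovers one set. The full proof is in Appendix~\ref{app:lower}.
\end{proof}

\begin{theorem}[Query Lower Bound]\label{thm:queries}
Let $2\le s\le d/2$. With any number of rounds, learning $s$-sparse polynomials of degree at most $d$ requires at least $sd/9$ queries, even if every term has coefficient $1$.
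\end{theorem}

\begin{proof}
\emph{(Sketch.)} Colour $d$ variables with $s$ colours, and let each term omit one colour class. A query then only tests whether a set is monochromatic, and at most $d-s$ positive answers can be informative. The full proof is in Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}[Tradeoff between Rounds and Queries]\label{cor:tradeoff}
Fix $c\ge1$, let $\max\{s,n\}\le\min\{s,d\}^c$, and let $s$ be sufficiently large. For every $r\ge1$, the $r$-round query complexity for positive coefficients is $s^{\Theta((\log s)^{1/r})}$, with constants depending only on $c$. Hence $\Theta(\log\log s)$ rounds are necessary and sufficient for polynomially many queries.
\end{corollary}

\begin{proof}
For the upper bound, use Theorem~\ref{thm:gsmt} with $\min\{r,\lceil\log\log s\rceil\}$ rounds. For the lower bound, $\mu\ge s^{1/c}$, so $x=(\frac14\log\mu)^{1/r}$ is at least $(\log s)^{1/r}/(4c)$. If $x\ge2$, then $\lfloor x\rfloor-1\ge x/3$, and Theorem~\ref{thm:rounds} applies. If $x<2$, then $(\log s)^{1/r}<8c$, and Theorem~\ref{thm:queries} with sparsity $\lfloor\mu/2\rfloor$ gives the required bound $s^{\Omega(1)}$.
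\end{proof}

\section{Application to Hypergraph Reconstruction}

A hypergraph with positive edge weights defines a polynomial with one term per edge, and $f(X)$ is the total weight of the edges inside $X$. By Theorem~\ref{thm:main}, any such hypergraph with $s$ edges of size at most $d$ can be reconstructed with $O(sd\log(en/d))$ additive queries in $O(\log^2s\cdot\log\log n)$ expected rounds. The edges may overlap or contain one another. By Theorem~\ref{thm:queries}, the number of queries is optimal for $n=O(d)$ and $s\le d/2$, already for unweighted hypergraphs. Theorem~\ref{thm:gsmt} gives deterministic reconstruction in $\log\log s+O(1)$ rounds with polynomially many queries. The matching bound of Theorem~\ref{thm:rounds} uses weights, and we do not claim it for unweighted hypergraphs.

\section{Conclusion and Open Questions}

The query bound of FASMT does not require a sequential search: polylogarithmically many rounds suffice under the same assumption. Some adaptivity is unavoidable, and for positive coefficients and polynomially many queries the right amount is $\Theta(\log\log s)$ rounds.

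\paragraph{Open questions and future directions.}
\begin{itemize}
\item \textbf{The remaining gap.} For polynomially related parameters, the number of rounds needed with $O(sd\log(en/d))$ queries lies between $\Omega(\log\log s)$ and $O(\log^2s\cdot\log\log s)$. Which is closer to the truth?
\item \textbf{Derandomization.} BASMT needs randomness only for its round bound. Can the batches be chosen deterministically?
\item \textbf{Signed coefficients.} Under Assumption~\ref{ass} alone, the form in \eqref{eq:gram} can be indefinite, and a Gram matrix can show false dependencies. Do $O(\log\log s)$ rounds still suffice?
\end{itemize}

\appendix
\section{Missing Proofs}

\subsection{Proofs for BASMT}\label{app:basmt}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
\emph{Queries and rounds.} Since $U$ is ready, all tables with $|J|\le1$ are known. Let $k\ge2$, and suppose that we have stored $M_{B,J}(\emptyset)$ for every critical pair with $|J|<k$. By Lemma~\ref{lem:table} and induction on $|J|$, this determines every table with $J\subseteq W$ and $|J|<k$. It therefore also determines which pairs with $|J|=k$ are critical, and the tables of those that are not.

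In one round, query $X_{B,J}$ for every critical pair with $|J|=k$. For each $J$, process its critical bins in order of increasing $|B|$. Consider a summand of \eqref{eq:query} with $B'\subsetneq B$. Either $(B',J)$ is not critical, or it has already been processed. In both cases the summand is known, so the answer gives $M_{B,J}(\emptyset)$.

A critical pair has $2\le|J|\le\min\{\kappa+1,|W|\}$. So after $\min\{\kappa,|W|-1\}$ rounds, all tables with $J\subseteq W$ are determined. These include the tables $M_{B,W}$, which give $V_{U\cup W}$.

\emph{Time per round.} We compute tables only when they are needed, and only for $|J|\le\log s+1$. Such a $J$ has at most $2s$ subsets. Applying Lemma~\ref{lem:table} to them in order of size gives $M_{B,J}$ in polynomial time. Subsets of shattered sets are shattered, so a non-empty set shattered by $B$ is a singleton or forms a critical pair with $B$. Hence we can list the critical pairs of size $k$ by adding one variable to the singletons (if $k=2$) or to the critical pairs of size $k-1$, and testing the results.

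\emph{Time to list the new bins.} The table $M_{B,W}$ may be exponentially large, so we find its non-zero entries one variable at a time. This uses no queries. Fix $B$, and suppose that we know the traces of its terms on some $W'\subsetneq W$, together with their sums. Order these traces as $C_1,C_2,\dots$, with sets $J_u\subseteq W'$ as in Lemma~\ref{lem:peel}. Take $i\in W\setminus W'$, and let $a_u$ be the sum over the terms of $B$ that have trace $C_u$ and avoid $i$. Then
\[
M_{B,J_u+i}(C_u\cap J_u)=a_u+\sum_{v<u:\ C_v\cap J_u=C_u\cap J_u}a_v .
\]
The left side can be computed in polynomial time because $|J_u+i|\le\log s+1$. This gives $a_1,a_2,\dots$ in turn. The sums over the terms that contain $i$ follow by subtraction. Discarding zero sums leaves the traces on $W'+i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
\emph{Step 1: The number of batches.} The condition $p_\ell\le1/N$ is equivalent to $(1+\eta/\kappa)^\ell\ge1+\ln N$. Thus $\ell=O(\eta^{-1}\kappa\log\log4N)$. The expected number of initial singletons is at most $Np_\ell\le1$, and they have no critical pairs.

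\emph{Step 2: One batch.} Let $Z=\Omega\setminus U$, fix consecutive thresholds $p<p'$, and put
\[
P=\{i\in Z:\tau_i\le p\},\qquad W=\{i\in Z:p<\tau_i\le p'\},\qquad\rho=\frac{p'-p}{p}.
\]
The batch $W$ is added to $U\cup P$. Each critical pair can be written as $(B,J+i)$, where $i\in W$ and $B$ shatters a non-empty set $J\subseteq W-i$. The bin $B$ also shatters $\{i\}$, because $i$ belongs to $J+i-j$ for any $j\in J$. So some term of $B$ contains $i$, and $i$ is in the list of $B$.

Fix an active bin $\cA\subseteq\cS$ of $U$, and a variable $i\in Z$ in its list. Let $T_{\cA,i}$ count the pairs $(B,J)$ in which $B$ is a bin of $U\cup P$ inside $\cA$, and $B$ shatters the non-empty set $J\subseteq W-i$. The number of critical pairs is at most $\sum_{\cA,i}\mathbf 1[i\in W]\,T_{\cA,i}$.

Condition on $i\in W$. The other times remain independent and uniform. For disjoint $R,J\subseteq Z-i$, the conditional probabilities satisfy
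\[
\Pr[P=R,\ J\subseteq W]=p^{|R|}(p'-p)^{|J|}(1-p)^{|Z|-1-|R|-|J|}=\rho^{|J|}\Pr[P=R\cup J].
\]
The bins of $U\cup R$ inside $\cA$ that shatter $J$ correspond one to one with the subcubes of $\tr_{R\cup J}\cA$ that have directions $J$. Sum over $R$ and non-empty $J$, and group the summands by $R'=R\cup J$. Lemma~\ref{lem:cubes} gives
\[
\mathbb E[T_{\cA,i}\mid i\in W]=\sum_{R'\subseteq Z-i}\Pr[P=R']\,\bigl(c_\rho(\tr_{R'}\cA)-|\tr_{R'}\cA|\bigr)\le|\cA|\bigl((1+\rho)^\kappa-1\bigr).
\]
The event $i\in W$ has probability $p'-p$. Each $\cA$ has at most $D$ choices of $i$, and $\sum_\cA|\cA|\le s$. Since $1+\rho=p'/p$, the expected number of critical pairs in this batch is at most
\[
sD\,(p'-p)\bigl((p'/p)^\kappa-1\bigr).
\]

\emph{Step 3: All batches.} By \eqref{eq:thresholds}, $(p_j/p_{j+1})^\kappa=\exp\bigl(\eta(1+\eta/\kappa)^j\bigr)=(e/p_j)^\eta$. The function $(e/x)^\eta-1$ is positive and decreasing on $(0,1]$. Hence
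\[
\sum_{j=0}^{\ell-1}(p_j-p_{j+1})\bigl((e/p_j)^\eta-1\bigr)\le\int_0^1\bigl((e/x)^\eta-1\bigr)\,dx=\frac{e^\eta}{1-\eta}-1\le\frac1{(1-\eta)^2}-1\le4\eta,
\]
where the last step uses $\eta\le1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $(en/d)^d=e^L$ sets of size at most $d$. If $s$ exceeds their number, we replace $s$ by that number. So we may assume $s\le e^L$.

\emph{Correctness.} By \eqref{eq:lift}, $g$ is $s$-sparse and satisfies Assumption~\ref{ass}. The coefficient of $B$ in $g_1$ is $\sum_{K:\,\sig(K)=B}F(K)$. These sums run over disjoint sets of terms, so $g_1$ is also $s$-sparse and satisfies Assumption~\ref{ass}. The first query is $g_1(Y)$, which resolves $\emptyset$. Thus Phase 1 is a valid extension problem.

The coefficients of $g_1$ are the bin sums of $Y$ for $g$, so Phase 1 resolves $Y$. Every term satisfies $K\subseteq\Lambda(\sig(K))$, so the lists of Phase 2 are valid. A subset of $[n]$ shattered by the terms of $g$ has at most $\log s$ elements, and at most $d$ because it lies in a term of $f$. So Phase 2, if it is reached, is also a valid extension problem. Otherwise the output is correct by Theorem~\ref{thm:fasmt}.

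\emph{Query and time complexity.} By Lemma~\ref{lem:extend}, the algorithm makes at most $1+2sm+4sd$ queries, apart from at most one run of FASMT. The total is $O(sL)$ on every execution. Since $L\le n$, we have $m=O(n)$, and the time is polynomial in $n$ and $s$.

\emph{Round complexity.} By Lemma~\ref{lem:extend}, the expected numbers of rounds in the two phases are
\[
O\bigl(\min\{m,\ \log^2s\cdot\log\log n\}\bigr)\qquad\text{and}\qquad O\bigl(\min\{d,\log s\}^2\log\log n\bigr).
\]
Their sum satisfies both claimed bounds.

It remains to account for FASMT. Suppose that $|\Lambda(\sig(K))|>2d$ for a term $K$. Then $\Lambda(\sig(K))$ contains a $d$-element set $R$ disjoint from $K$, so no test both misses $K$ and meets $R$. For fixed $K$ and $R$, a test misses $K$ with probability at least $(1-\frac1{2d})^d\ge\frac12$. Independently, it meets $R$ with probability at least $1-e^{-1/2}>\frac13$. By a union bound, FASMT is called with probability at most
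\[
s\binom nd e^{-m/6}\le e^L\cdot e^L\cdot e^{-4L}=e^{-2L}.
\]
It takes $O(sL)=O(e^{2L})$ rounds, so it contributes $O(1)$ to the expectation.
\end{proof}

\subsection{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
\emph{Step 1: The distribution.} Let $h$ be the largest multiple of $b^r$ with $h\le\frac14\log\mu$. Since $b^r\le\frac14\log\mu$, we have $h\ge b^r$ and $h\ge\frac18\log\mu$. For $0\le j\le r$, define the integers
\[
k_j=b^j,\qquad n_j=h\,2^{h/k_j}.
\]
Then $n_0=h2^h\le\mu\le d$ and $n_r\ge2k_r\ge k_r+2\ge4$. Let $W_0=[n_0]$. For $1\le j\le r$, let $W_j$ be a uniformly random $n_j$-element subset of $W_{j-1}$. Let $W_{r+1}$ be a uniformly random $(k_r+1)$-element subset of $W_r$. For $t\le r$, put
\[
\Delta_t=\bigcup_{j=0}^t\{I\subseteq W_j:|I|\le k_j\},\qquad\text{and let}\qquad\Delta=\Delta_r\cup\{W_{r+1}\}.
\]
All these families are closed under taking subsets. The $j$th family in the union has at most
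\[
(en_j/k_j)^{k_j}=2^h(eh/k_j)^{k_j}\le(2e)^h
\]
members. Since $h\ge2^r$, we have $r+2\le2^h$, and so $|\Delta|\le(r+2)(2e)^h\le16^h\le s$. By Lemma~\ref{lem:encode} with $W=W_0$, the polynomial $f_\Delta$ belongs to the class.

\emph{Step 2: An idealized run.} Suppose that the algorithm makes at most $Q$ queries. Fix its random choices so that it succeeds on $f_\Delta$ with probability at least $2/3$ over $\Delta$. We may force it to stop within $Q$ queries and $r$ rounds on every sequence of answers. In the \emph{idealized run}, we answer round $t$ according to $f_{\Delta_t}$. The queries of round $t$ then depend only on $W_0,\dots,W_{t-1}$.

Let $X$ be such a query and let $I=W_0\setminus X$. If $f_{\Delta_t}(X)\ne f_\Delta(X)$, then $I\in\Delta\setminus\Delta_t$. This forces $I\subseteq W_t$ and $|I|>k_t$. Given $W_0,\dots,W_{t-1}$, a fixed set of more than $k_t$ elements lies in $W_t$ with probability at most
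\[
(n_t/n_{t-1})^{k_t}=2^{-(b-1)h}.
\]
By a union bound over the queries of the idealized run, it coincides with the real run except with probability at most $Q2^{-(b-1)h}$.

\emph{Step 3: The last set remains hidden.} The output of the idealized run depends only on $W_0,\dots,W_r$. Given these sets, $f_\Delta$ is uniform over $\binom{n_r}{k_r+1}\ge n_r\ge4$ distinct polynomials. Hence $\frac23\le\frac14+Q2^{-(b-1)h}$, and so $Q\ge\frac13\,2^{(b-1)h}\ge\frac13\mu^{(b-1)/8}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:queries}]
\emph{Step 1: The family.} Let $u=d-s\ge d/2$. For each colouring $\chi:[d]\to[s]$ with $\chi(i)=i$ for $i\le s$, let
\[
f_\chi(x)=\sum_{c=1}^s\ \prod_{i\in[d]:\,\chi(i)\ne c}x_i .
\]
These are $s^u$ distinct polynomials, each with $s$ distinct terms of size at most $d$. For a query $X$, let $I=[d]\setminus X$. If $I=\emptyset$, the answer is $s$. Otherwise it is $1$ if $\chi$ is constant on $I$, and $0$ if not.

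\emph{Step 2: Few positive answers.} Suppose that the algorithm makes at most $Q$ queries, and fix its random choices so that it succeeds on at least $\frac23s^u$ colourings. Restrict its decision tree to this family, and delete every query whose answer is forced by the earlier answers. The resulting tree is binary. Along a path, start with the partition of $[d]$ into singletons, and merge the classes that meet $I$ whenever $I$ receives the answer $1$. Each such answer reduces the number of classes, since otherwise it would have been forced. The classes are monochromatic, so at least $s$ remain. Thus a path contains at most $u$ answers equal to $1$.

\emph{Step 3: Counting leaves.} Padding the paths with zeros to length $Q$ gives $\frac23s^u\le\sum_{j\le u}\binom Qj$. If $Q<u$, the right side is at most $2^{u-1}<\frac23s^u$, which is impossible. So $Q\ge u$, and the right side is at most $(eQ/u)^u$. It follows that $Q\ge2su/(3e)\ge sd/9$.
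\end{proof}

\end{document}
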